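# Sharp Concentration of the Full Tangent Kernel of Residual Architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the neural tangent kernel (NTK) of a ReLU ResNet, DenseNet or vanilla network of width $n$ lies from its infinite-width limit at initialization. The answer depends on an explicit effective depth $D$. For every pair of inputs and every $2\le p\le n/(4D)$, the $L^p$ error, relative to the diagonal of the limit, is $O(\sqrt{pD/n})$. The diagonal entries attain this order. For ResNets the constants depend on the length of a residual branch; otherwise they are absolute. Thus the whole kernel concentrates in mean square exactly when $D/n\to0$. Littwin, Galanti and Wolf bounded the second moment of the diagonal entries. We compute that moment exactly and find that the rate for DenseNets, although uniform in depth, is not uniform in the weight scale. For ResNets with branch variance $1/L$, the width sufficient for accuracy $t$ with probability $1-\delta$ drops from the previously known $t^{-4}L\log(L/\delta)$ to $t^{-2}\log(2/\delta)$.

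## 1 Introduction

An infinite-width limit replaces a random network by a deterministic object. To use such a limit, one has to know how wide a network of a given depth and architecture must be before the replacement is accurate.

We study this question for the neural tangent kernel [12]. For a network $f$ with Gaussian weights, the NTK is $\mathcal G(x,x')=\langle\nabla f(x),\nabla f(x')\rangle$, where the gradients are taken in the weights. At fixed depth $L$, it converges to a deterministic kernel $\mathcal K$ as the width $n$ grows. The effect of depth is often measured by
$$\eta=\frac{\mathbb E[\mathcal G(x,x)^2]}{\mathbb E[\mathcal G(x,x)]^2}.$$
Hanin and Nica [8] showed that $\eta$ is exponential in $L/n$ for vanilla networks. Littwin, Galanti and Wolf [15] treated skip connections. For ResNets with branches of length $m$ and scales $\alpha_l$, and for DenseNets, their main theorems give respectively
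$$\eta\le\exp\Big[\frac{5m}n+\frac Cn\sum_l\frac{\alpha_l}{1+\alpha_l}\Big]\big(1+O(1/n)\big),\qquad \eta\le e^{C/n}\big(1+O(1/n)\big).\tag{1}$$
Their lower bounds carry an extra prefactor. For deep networks with equal scales near the kernel regime, these bounds reduce to $\eta\ge1$.

As the authors of [15] point out, (1) concerns only the diagonal, whereas kernel methods use the whole matrix. Off the diagonal, the activation patterns of the two inputs are coupled through a random angle. This angle is not a Lipschitz function of the covariance, and $\mathcal G(x,x')$ is in general a biased estimate of $\mathcal K(x,x')$. For ResNets with $\alpha_l=1/L$, the best off-diagonal bound we know [11] needs a width that grows at least linearly in $L$. We know of no such bound for DenseNets that tracks the depth.

This paper makes three contributions.

1. Theorem 1 shows that the angle between two inputs propagates with a small *relative* error, however small the angle is.
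2. Theorem 2 replaces (1) by an exact formula, valid for all widths, depths and scales.
3. Theorem 3, the main result, bounds the error of every entry of the kernel. The bound has the optimal order in the width, the depth, the scales and the moment. Section 4 applies it to kernel regression.

## 2 Preliminaries and Notations

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. The inputs $x,x'$ are unit vectors of any dimension. A prime on a hidden vector or a Jacobian means that it is computed from $x'$. All weights are independent standard Gaussians, and $\phi(t)=\max(t,0)$ with $\phi'(0)=0$. The positive constants $c,C$ may change from line to line. **They depend only on $m$ for ResNets, and are absolute for the other architectures.**

A *linear layer* is $\mathsf L(s)=Ws/\sqrt n$, and a *ReLU layer* is $\mathsf N(s)=\sqrt{2/n}\,\phi(Ws)$. Each layer has its own matrix $W$ with $n$ rows. Layers are grouped into blocks with a parameter $a$:

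| block | map | cost $d$ | layers | ReLU layers |
|---|---|---|---|---|
| linear, $a=1$ | $\mathsf L(s)$ | $1$ | $1$ | $0$ |
| dense, $0<a\le1$ | $(\sqrt{1-a}\,s,\ \sqrt a\,\mathsf N(s))$ | $a^2$ | $1$ | $1$ |
| residual, $0<a<1$ | $\sqrt{1-a}\,s+\sqrt a\,\mathsf L\circ\mathsf N\circ\dots\circ\mathsf N(s)$ | $a$ | $m\ge2$ | $m-1$ |

A dense block with $a=1$ is identified with a ReLU layer. A network with blocks $\Phi_1,\dots,\Phi_M$ has states $s^0=x$ and $s^l=\Phi_l(s^{l-1})$, and output $f(x)=\langle w,s^M\rangle$. Block $l$ has parameter $a_l$, cost $d_l$, and $m_l$ layers, of which $r_l$ are ReLU layers. The **effective depth** is $D=\sum_{l\le M}d_l$.

**ResNets** consist of a linear block followed by $L$ residual blocks with parameters $\alpha_l/(1+\alpha_l)$. The scales $\alpha_1,\dots,\alpha_L>0$ are arbitrary.

**DenseNets** of scale $\alpha>0$ consist of a ReLU layer, dense blocks with parameters $\alpha/(l+\alpha)$ for $1\le l<L$, and a linear block.

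**Vanilla networks** consist of $L$ ReLU layers.

By positive homogeneity, the first two are the constant-width networks of [15], with $f$ multiplied by a deterministic constant. This changes no relative error. All three theorems concern these three families. Their effective depths are
$$D_{\rm res}=1+\sum_{l=1}^L\frac{\alpha_l}{1+\alpha_l},\qquad D_{\rm dense}=2+\sum_{l=1}^{L-1}\frac{\alpha^2}{(l+\alpha)^2},\qquad D_{\rm van}=L.$$
The terms of $D_{\rm dense}$ with $l\le\alpha$ are at least $1/4$, and comparison with an integral bounds the sum by $\alpha$. Hence
$$1+\tfrac14\min(\alpha,L)\le D_{\rm dense}\le2+\min(\alpha,L).\tag{2}$$

**The limit kernel.** We encode an angle $\theta\in[0,\pi]$ by $z=1-\cos\theta$, and put
$$\psi(z)=1-(1-\theta/\pi)\cos\theta-\frac{\sin\theta}\pi,\qquad F_l(z)=(1-a_l)z+a_l\psi^{\circ r_l}(z).$$
Every hidden vector has a limiting value $\bar z=1-\cos\bar\theta$. At the input this is $1-\langle x,x'\rangle$. A linear layer preserves it, a ReLU layer applies $\psi$, and block $l$ applies $F_l$.

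Let $\mathbf k=(l,h)$ denote layer $h$ of block $l$, and let $\bar\theta_{\mathbf k}$ be the limiting angle at its input. Put $\chi_{\mathbf k}=1-\bar\theta_{\mathbf k}/\pi$ for a ReLU layer and $\chi_{\mathbf k}=1$ otherwise. Put $\chi_l=1-a_l+a_l\prod_h\chi_{l,h}$. The readout $w$ has index $(M+1,1)$, with $a_{M+1}=m_{M+1}=1$.

Write $\mathcal G=\sum_{\mathbf k}\mathcal G_{\mathbf k}$, where $\mathcal G_{\mathbf k}$ uses only the gradient in the weights of layer $\mathbf k$. Define
$$\mathcal K_{\mathbf k}=a_l\cos\bar\theta_{\mathbf k}\prod_{j\ge h}\chi_{l,j}\prod_{i>l}\chi_i,\qquad \mathcal K=\sum_{\mathbf k}\mathcal K_{\mathbf k},\qquad\kappa=\mathcal K(x,x)=\sum_{l\le M+1}m_la_l .$$
Theorem 3 shows in particular that $\mathcal K$ is the infinite-width limit of $\mathcal G$.

## 3 Angle Propagation and the Full Kernel

Passing through a ReLU layer multiplies the overlap of two gradients by about $1-\theta/\pi$. Absolute errors in these angles could accumulate with depth. An error proportional to $\bar\theta$, however, is offset by the damping factor $1-\bar\theta/\pi$ of the same layer. Our first theorem gives an error of that form.

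**Theorem 1.** *Let $q$ be a state or the input of a layer. Let $R=|q||q'|$, and let $\theta$ be the angle between $q$ and $q'$, with $\theta=\bar\theta$ if $R=0$. For $2\le p\le n/(4D)$,*
$$\|R-1\|_p\le C\sqrt{pD/n},\qquad\|R(\theta-\bar\theta)\|_p\le C\,\bar\theta\sqrt{pD/n}.$$

On the diagonal, the second moment can be found exactly. Give each ReLU layer the factor $1+5/n$ and each linear layer the factor $1+2/n$. Let $\Lambda_l$ be the product of the factors in block $l$. For a set $I$ of its layers, let $\Lambda_l^I$ be the same product with each factor in $I$ replaced by $1-1/n$. Put $\iota_l=1/n$ for a residual block and $\iota_l=0$ otherwise. Define
$$\begin{aligned}
\lambda_l&=1+4a_l(1-a_l)\iota_l+a_l^2(\Lambda_l-1),&\gamma_l^I&=(1-a_l)(1+2\iota_l)+a_l\Lambda_l^I,\\
\mu_l&=1-2a_l(1-a_l)\iota_l+a_l^2\big((1-1/n)^{m_l}-1\big),&\sigma_l^I&=(1-a_l)(1-\iota_l)+a_l\Lambda_l^I,
\end{aligned}$$
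and $\gamma_l=\gamma_l^\emptyset$. For the readout, all these quantities equal $1$.

**Theorem 2.** *Let $x=x'$ and $n\ge1$. Then $\mathbb E\mathcal G_{\mathbf k}=a_l$. If $\mathbf k=(l,h)$ precedes or equals $\mathbf k'=(l',h')$, then*
$$\frac{\mathbb E[\mathcal G_{\mathbf k}\mathcal G_{\mathbf k'}]}{a_la_{l'}}=\prod_{i\notin[l,l']}\lambda_i\times
\begin{cases}\frac13\Lambda_l+\frac23\Lambda_l^{[h,h')},&l=l',\\[4pt]
\frac13\gamma_l\gamma_{l'}\prod\limits_{l<i<l'}\lambda_i+\frac23\sigma_l^{[h,m_l]}\gamma_{l'}^{[1,h')}\prod\limits_{l<i<l'}\mu_i,&l<l'.\end{cases}\tag{3}$$
*The ratio $\eta$ is the average of (3) over all ordered pairs of layers, with weights $a_la_{l'}/\kappa^2$. It satisfies*
$$\tfrac13\prod_l\lambda_l\le\eta\le\big(\max_l\Lambda_l\big)^2\prod_l\lambda_l,\qquad e^{D/(3n)}\le\eta\le e^{CD/n}.\tag{4}$$

The same ratio $D/n$ governs every entry of the kernel.

**Theorem 3.** *Consider a ResNet, DenseNet or vanilla network of any depth and any scales.*

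**(a)** *For all unit $x,x'$, every layer $\mathbf k=(l,h)$ and $2\le p\le n/(4D)$,*
$$\|\mathcal G_{\mathbf k}(x,x')-\mathcal K_{\mathbf k}(x,x')\|_p\le Ca_l\sqrt{\frac{pD}n},\qquad\text{and hence}\qquad\|\mathcal G(x,x')-\mathcal K(x,x')\|_p\le C\kappa\sqrt{\frac{pD}n}.$$

**(b)** *For the same range of $p$,*
$$\|\mathcal G(x,x)-\mathcal K(x,x)\|_p\ge c\,\kappa\sqrt{\frac{pD}n}.$$

**(c)** *For every $n\ge1$,*
$$e^{D/(3n)}-1\le\sup_{x,x'}\frac{\mathbb E\big[(\mathcal G(x,x')-\mathcal K(x,x'))^2\big]}{\kappa^2}\le e^{CD/n}-1 .$$

Part (a) controls the bias as well as the fluctuations. The inputs may be arbitrarily close to equal or to antipodal. Since the bound holds layer by layer, it also applies when only some layers are trained. By Markov's inequality, for $0<t,\delta<1$,
$$n\ge CD\,t^{-2}\log(2/\delta)\quad\Longrightarrow\quad\mathbb P\big(|\mathcal G(x,x')-\mathcal K(x,x')|>t\kappa\big)\le\delta.\tag{5}$$

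For ResNets with fixed $m$, part (c) shows that the kernel concentrates in mean square if and only if $n\to\infty$ and $\sum_l\alpha_l/(1+\alpha_l)=o(n)$. If $\sum_l\alpha_l$ is bounded, the error is of order $n^{-1/2}$ at every depth. In that case, whenever $\mathcal K/\kappa$ has a limit in depth, $\mathcal G/\kappa$ tends to it as $n,L\to\infty$ at any relative rate.

The last two statements also hold for DenseNets with fixed $\alpha$. In [15] the DenseNet rate is also described as independent of $\alpha$, and this needs a correction. For $\alpha=L$, (2) and (4) give $\eta\ge e^{L/(12n)}$. The constant in the second bound of (1) must therefore depend on $\alpha$.

**Remark.** By (c), a relative mean squared error of at most $t^2\le1$ in every entry requires a width of order $D/t^2$, and this order suffices. For $L\ge2$, and leaving aside the input layer, the least number of parameters is therefore of order:

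- $Lt^{-4}$ for ResNets with bounded $\sum_l\alpha_l$;
- $L^2(1+\min(\alpha,L))^2t^{-4}$ for DenseNets;
- $L^3t^{-4}$ for vanilla networks.

## 4 Kernel Regression with Gradient Features

The experiments of [15] found that regression with $\mathcal G$ remains comparable to regression with $\mathcal K$ as ResNets and DenseNets get deeper. Theorem 3 gives a guarantee of this kind.

Fix unit training inputs $x_1,\dots,x_N$, labels $Y\in\mathbb R^N$ and a unit test input $x$. Let $\mathbf G,\mathbf K$ be the Gram matrices of $\mathcal G/\kappa,\mathcal K/\kappa$ on the training inputs. Let $\mathbf u,\mathbf v$ be the respective vectors of kernel values between $x$ and the training inputs. Suppose that $\mathbf K$ has least eigenvalue $\lambda_0>0$.

**Corollary.** *If $n\ge CDN^2\lambda_0^{-2}\log(2/\delta)$, then with probability at least $1-\delta$ we have $\mathbf G\succeq\frac12\lambda_0I$ and*
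$$|\mathbf u^\top\mathbf G^{-1}Y-\mathbf v^\top\mathbf K^{-1}Y|\le C\,\frac{N|Y|}{\lambda_0^{3/2}}\sqrt{\frac{D\log(2/\delta)}n}.$$

*Proof.* Take $p=\max(2,\log(2/\delta))$ and $\varepsilon=\sqrt{pD/n}$. Apply Theorem 3(a), the triangle inequality in $L^{p/2}$ and Markov's inequality. With probability at least $1-\delta$, we get $|\mathbf G-\mathbf K|\le CN\varepsilon\le\lambda_0/2$ and $|\mathbf u-\mathbf v|\le C\sqrt N\varepsilon$.

The difference of the predictions is $[(\mathbf u-\mathbf v)^\top-\mathbf v^\top\mathbf K^{-1}(\mathbf G-\mathbf K)]\mathbf G^{-1}Y$. The kernel $\mathcal K/\kappa$ is positive semidefinite with unit diagonal, so $\lambda_0\le1$ and $\mathbf v^\top\mathbf K^{-1}\mathbf v\le1$. Hence $|\mathbf K^{-1}\mathbf v|\le\lambda_0^{-1/2}$, and the bound follows. ∎

When $D$ is bounded, depth enters only through the conditioning $\lambda_0$ of the limit kernel.

## 5 Related Work

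At fixed depth, convergence of the NTK is known for very general architectures [12, 19]. The dependence of its diagonal moments on depth is studied in [8, 16] for vanilla networks, and in [15] for the architectures considered here. Theorem 2 relies on the same sign symmetry of ReLU as [8, 15], but replaces sums over paths by two scalar recursions.

Two off-diagonal results are closest to ours. Huang, Wang, Tao and Zhao [11] treat ResNets with $m=2$ and $\alpha_l=L^{-2\gamma}$, where $\frac12\le\gamma\le1$. They show that a width of order $t^{-4}L^{2-2\gamma}\log(L/\delta)$ suffices. Throughout this range $D\le2$, so (5) removes all dependence on $L$ and improves $t^{-4}$ to $t^{-2}$.

For vanilla networks, Buchanan, Gilboa and Wright [4] improved the bound of [2] to a relative error of $\sqrt{L/n}$, up to logarithmic and dimensional factors. They conjectured that this is essentially optimal, and suggested that their approach should extend to other architectures. We take from them the plan of combining martingales with control of the angle. For a fixed pair of inputs, Theorem 3 has no such extra factors and comes with the lower bound. Their estimate is uniform over a manifold of inputs, which ours is not. Concentration for widths that grow along the network is proved in [17].

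For the forward covariance of ResNets with bounded $\sum_l\alpha_l$, a depth-uniform rate $n^{-1/2}$ is due to Hayou and Yang [10] and Hayou [9]. Finite-width norms and angles are studied in [14] and [13]. Joint limits during training are obtained in [5] in a feature-learning scaling, and in [20] for linear ResNets.

Among our tools, the Gaussian identities in Lemma 2(b) are known from [6, 7]. Lemma 1 is of the type used for products of random sketches in [1].

## 6 Conclusions

A single number, the effective depth, determines the order of the finite-width error of the whole NTK. A residual branch of relative variance $a$ contributes $a$ to it. A concatenated branch contributes only $a^2$, because it has no cross term with the state that it joins. This accounts for the stability of DenseNets at fixed scale.

Our results concern initialization and finitely many inputs. We have not obtained bounds that are uniform over the sphere, or the optimal dependence of the off-diagonal constants on $m$.

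# Appendix

## A Useful Lemmas

Write $[Y]_k=\|Y-\mathbb EY\|_k$. We use Bernstein's inequality [18, §2.8] in the following moment form. If $Y_1,\dots,Y_n$ are i.i.d. and $\|Y_1\|_j\le Aj$ for all $j\ge1$, then
$$\Big[\frac1n\sum_iY_i\Big]_k\le CA\sqrt{k/n}\qquad(2\le k\le4n).\tag{6}$$

The *past* of a layer or block is the $\sigma$-field generated by the matrices applied before it. Outside a null event, a layer or block sends a nonzero vector to zero only if it is a ReLU layer with all units off. Its Jacobian is then zero as well. Consequently, **the derivatives of a hidden vector considered below vanish whenever the vector does.** This lets us apply formulas stated for nonzero inputs without further comment.

**Lemma 1.** *Let $p\ge2$ be even, and let $X$ and $A\ge0$ be $\mathcal F$-measurable. Suppose that $\xi$ is centered with scale $A$, meaning that $\mathbb E[\xi\mid\mathcal F]=0$ and $\mathbb E[|\xi|^k\mid\mathcal F]\le(A\sqrt k)^k$ for $2\le k\le p$. Then*
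$$\|X+\xi\|_p^2\le\|X\|_p^2+8ep\|A\|_p^2.$$

*Proof.* Let $\tilde\xi$ be a conditionally independent copy of $\xi$. For $1\le j\le p/2$,
$$\binom p{2j}=\binom{p/2}j\frac{(p-1)(p-3)\cdots(p-2j+1)}{(2j-1)!!}\le\binom{p/2}j\Big(\frac{ep}j\Big)^j .$$
Jensen's inequality and symmetry give
$$\mathbb E[(X+\xi)^p\mid\mathcal F]\le\mathbb E[(X+\xi-\tilde\xi)^p\mid\mathcal F]\le\sum_j\binom p{2j}X^{p-2j}(8jA^2)^j\le(X^2+8epA^2)^{p/2}.$$
Take expectations and use the triangle inequality in $L^{p/2}$. ∎

**Lemma 2.** *Let a layer map deterministic vectors $s,s'$ to $S,S'$, with Jacobians $J,J'$. Let $U,U',V,V'$ be deterministic matrices of compatible sizes, and let $2\le k\le4n$.*

*(a) The seminorms $[\langle JU,J'U'\rangle]_k$, $[|S-S'|^2]_k$ and $[|S|^2-|S'|^2]_k$ are at most $C\sqrt{k/n}$ times, respectively,*
$$|U||U'|,\qquad|s-s'|^2,\qquad|s-s'|(|s|+|s'|).$$

*(b) For a linear layer, $\mathbb EJ^\top J'=I$. For a ReLU layer and nonzero $s,s'$ at angle $\theta$,*
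$$\mathbb EJ^\top J'=\Big(1-\frac\theta\pi\Big)I+\frac{\sin\theta}\pi H\ \text{ with }|H|\le\sqrt2,\qquad\mathbb E\langle S,S'\rangle=|s||s'|(1-\psi(z)).$$

*(c) For a linear layer and $0\le a\le1$, the variable $\langle\sqrt{1-a}\,U+\sqrt a\,JV,\ \sqrt{1-a}\,U'+\sqrt a\,JV'\rangle$ has mean $(1-a)\langle U,U'\rangle+a\langle V,V'\rangle$. Its seminorm $[\cdot]_k$ is at most $C\sqrt{ka/n}\,(|U|+|V|)(|U'|+|V'|)$.*

*Proof.* (a) Each variable is an average over the rows $g$ of $W$. The summands are bounded in absolute value by, respectively,
$$2|U^\top g||U'^\top g|,\qquad2\langle g,s-s'\rangle^2,\qquad2|\langle g,s-s'\rangle|\big(|\langle g,s\rangle|+|\langle g,s'\rangle|\big).$$
Since $\||U^\top g|\|_j\le C\sqrt j\,|U|$, we can apply (6).

(b) For a ReLU layer, $\mathbb EJ^\top J'=2\mathbb E[gg^\top1\{\langle g,s\rangle>0,\langle g,s'\rangle>0\}]$. The cases $\theta\in\{0,\pi\}$ are immediate. Otherwise, use polar coordinates in the plane of $s,s'$, measured from their bisector. The event is the wedge $|\varphi|<(\pi-\theta)/2$. Integration gives the formula, with $H=\operatorname{diag}(1,-1)$ on this plane and $H=0$ on its complement. The second formula follows from $S=Js$, $S'=J's'$ and $s^\top Hs'=|s||s'|$.

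(c) The two cross terms are centered Gaussians with standard deviations at most $\sqrt{a/n}\,|U||V'|$ and $\sqrt{a/n}\,|V||U'|$. Part (a) bounds the quadratic term. ∎

**Lemma 3.** *We have $\psi'(z)=1-\theta/\pi$ and $\psi\le1$. Every block map $F$ satisfies $cz\le F(z)\le z$. Moreover, for $\bar z>0$,*
$$\Big|\frac{F(z)}{F(\bar z)}-1\Big|\le\Big|\frac z{\bar z}-1\Big|,\qquad|\theta-\bar\theta|\sin\bar\theta\le2|z-\bar z|.\tag{7}$$

*Proof.* Differentiation gives $\psi'$. Thus $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(2)=1$, and so $z/2\le\psi(z)\le z$. This gives the bounds on $F$, which is also increasing and concave with $F(0)=0$. Hence $F(z)/F(\bar z)$ lies between $1$ and $z/\bar z$. Finally, concavity of the sine gives $|z-\bar z|=|\int_{\bar\theta}^\theta\sin|\ge\frac12|\theta-\bar\theta|(\sin\theta+\sin\bar\theta)$. ∎

**Lemma 4.** *Let $k\ge2$, and let $g,\tilde g,w$ be independent standard Gaussian vectors. For a deterministic matrix $U$, put $\nu_k(U)=\|\langle Ug,U\tilde g\rangle\|_k$. Then, for $U,U'$ of the same size,*
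$$|UU'^\top|\le\nu_k(U)+\nu_k(U'),\qquad\|\langle U^\top w,U'^\top w\rangle-\langle U,U'\rangle\|_k\le\nu_k(U)+\nu_k(U').$$

*Proof.* The norm $\mathcal N(A)=\|g^\top A\tilde g\|_k$ is at least $|A|$. It is orthogonally invariant, so it is a monotone function of the singular values of $A$. The Bhatia–Kittaneh inequality [3] states that each singular value of $2UU'^\top$ is at most the corresponding singular value of $U^\top U+U'^\top U'$. (Rectangular matrices are padded with zeros.) Hence $2\mathcal N(UU'^\top)\le\nu_k(U)+\nu_k(U')$, which gives the first claim.

For the second, write $w$ and an independent copy $\tilde w$ as $(g\pm\tilde g)/\sqrt2$. By Jensen's inequality,
$$\|w^\top Aw-\operatorname{tr}A\|_k\le\|w^\top Aw-\tilde w^\top A\tilde w\|_k=\|g^\top A\tilde g+\tilde g^\top Ag\|_k\le2\mathcal N(A).$$
Take $A=UU'^\top$. ∎

## B Proofs of the Main Results

We start with one block. The important feature of the next estimate is that both the bias and the fluctuation of $\rho$ are proportional to $z$.

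**Proposition 1.** *Let $n\ge2$. Let $\Phi$ be a block of cost $d$ and map $F$, or a stack of $j<m$ ReLU layers, for which we set $d=1$ and $F=\psi^{\circ j}$. Let $s,s'$ be unit vectors with images $S,S'$, and let $J$ be the Jacobian at $s$. Put $z=1-\langle s,s'\rangle$, $R=|S||S'|$ and $\rho=R-\langle S,S'\rangle$.*

*(i) For every vector $u$ and $2\le k\le4n$, we have $\mathbb E|Ju|^2=|u|^2$ and $[|Ju|^2]_k\le C\sqrt{kd/n}\,|u|^2$.*

*(ii) For $2\le k\le n$,*
$$\|R-1\|_k\le C\sqrt{kd/n},\quad|\mathbb ER-1|\le\frac{Cd}n,\quad\|\rho-F(z)\|_k\le Cz\sqrt{kd/n},\quad|\mathbb E\rho-F(z)|\le\frac{Czd}n.$$

*Proof.* Put $\Omega=\frac12|S-S'|^2$ and $\Delta=\frac12(|S|-|S'|)^2$. Then
$$R=\tfrac12(|S|^2+|S'|^2)-\Delta,\qquad\rho=\Omega-\Delta.$$
A subscript $j$ refers to the outputs $q_j,q_j'$ of the first $j$ layers of a stack. For a residual block, $r=m-1$.

*Step 1.* We prove (i) together with
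$$\|\Omega\|_k\le Cz,\qquad\||S|^2-|S'|^2\|_k\le C\sqrt{zkd/n}\qquad(2\le k\le4n).\tag{8}$$
For one layer, this is Lemma 2(a,b).

For a stack, apply that lemma conditionally, one layer at a time. Squared norms are martingales and $\Omega_j$ is a supermartingale. Each layer increases their $L^k$ norms by at most a constant factor. The increments of $|q_j|^2-|q_j'|^2$ are bounded using Cauchy–Schwarz, which gives $\|\sqrt{\Omega_j}(|q_j|+|q'_j|)\|_k\le C\sqrt z$.

For a dense block, each of the three variables is $1-a$ times its input value plus $a$ times its value for one layer.

For a residual block, condition on the stack, whose Jacobian we call $A$. Apply Lemma 2(c), writing $|S|^2-|S'|^2=\langle S-S',S+S'\rangle$. The conditional means of $|Ju|^2$, $\Omega$ and $|S|^2-|S'|^2$ are
$$(1-a)|u|^2+a|Au|^2,\qquad(1-a)z+a\Omega_r,\qquad a(|q_r|^2-|q_r'|^2).\tag{9}$$
Their conditional seminorms $[\cdot]_k$ are at most $C\sqrt{ka/n}$ times, respectively,
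$$|u|^2+|Au|^2,\qquad z+\Omega_r,\qquad\sqrt{z+\Omega_r}\,(1+|q_r|+|q'_r|).\tag{10}$$
The estimates for the stack now give (i) and (8).

*Step 2.* Separating the cases $|S|^2\ge\frac12$ and $|S|^2<\frac12$, and using $\Delta\le\Omega$ in the second, gives
$$\Delta\le(|S|^2-|S'|^2)^2+4\Omega(|S|^2-1)^2 .$$
By Step 1, the identity $S=Js$ and Hölder's inequality, $\|\Delta\|_k\le Czkd/n$ for $2\le k\le n$. This proves the claims about $R$. It also reduces the claims about $\rho$ to the same claims about $\Omega$.

*Step 3.* We may assume $z>0$. For a linear or dense block, $\mathbb E\Omega=F(z)$, and Lemma 2(a) bounds the fluctuation.

For stacks we use induction on $j\ge1$. Write $\zeta=\psi^{\circ j}(z)=1-\cos\vartheta$, so that $cz\le\zeta\le\min(z,1)$. Let $z_j=1-\cos\theta_j$ encode the angle between $q_j$ and $q_j'$, with $z_j=\zeta$ if $R_j=0$. Put $Y=R_j(z_j-\zeta)=\rho_j-\zeta R_j$. The induction hypothesis gives
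$$\|Y\|_k\le Cz\sqrt{k/n},\qquad|\mathbb EY|\le Cz/n.$$
By Lemma 2(b) and the mean value theorem,
$$\mathbb E[\Omega_{j+1}\mid q_j,q_j']=\Delta_j+R_j\psi(z_j)=\Delta_j+R_j\psi(\zeta)+\psi'(\zeta)Y+E,\qquad|E|\le|Y|\frac{|\theta_j-\vartheta|}\pi.$$
Since $|E|\le|Y|$, this and Lemma 2(a) give $\|\Omega_{j+1}-\psi(\zeta)\|_k\le Cz\sqrt{k/n}$.

For the bias, (7) and $\sin\vartheta\ge\sqrt\zeta$ give
$$|\theta_j-\vartheta|\le R_j|\theta_j-\vartheta|+\pi|R_j-1|\le2|Y|/\sqrt\zeta+\pi|R_j-1|.$$
Thus $\mathbb E|E|\le Cz/n$ by Cauchy–Schwarz, and so $|\mathbb E\Omega_{j+1}-\psi(\zeta)|\le Cz/n$. This completes the induction.

The residual case follows from the stack case and the middle entries of (9) and (10). ∎

In Proposition 2 and in the proofs of Theorems 1 and 3(a), we assume that $p$ is even and $2pD\le n$. Rounding $p$ up to an even integer then covers the stated range. Throughout, we put
$$\varepsilon=\sqrt{pD/n}.$$

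**Proposition 2.** *Let $u_i=J_iu_{i-1}$, where $J_i$ is the Jacobian of a fresh block at a point determined by the past. The past is taken to include $u_0$. Suppose that $u_{i-1}$ vanishes whenever that point does, and that the total cost is at most $CD$. Then $|u_i|^2$ is a martingale, and*
$$\big\||u_i|^2-|u_0|^2\big\|_{2p}\le C\varepsilon\,\big\||u_0|^2\big\|_{2p}.$$

*Proof.* By Proposition 1(i), the $i$th increment is centered with scale $C\sqrt{d_i/n}\,|u_{i-1}|^2$. Lemma 1 gives
$$\||u_i|^2\|_{2p}^2\le(1+Cpd_i/n)\,\||u_{i-1}|^2\|_{2p}^2,$$
so $\||u_i|^2\|_{2p}\le C\||u_0|^2\|_{2p}$. Now apply Lemma 1 successively to $|u_i|^2-|u_0|^2$. ∎

### Proof of Theorem 1

We prove both bounds in $L^{2p}$. The vector $q$ is obtained from $x$ by some of the blocks, followed in a ResNet by fewer than $m$ ReLU layers. Regard these as blocks $1,\dots,N$, of total cost at most $CD$. Since $R$ lies between $|q|^2$ and $|q'|^2$, Proposition 2 gives $\|R-1\|_{2p}\le C\varepsilon$. The same holds at each intermediate stage.

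For the angle we may assume $x\ne x'$, so that every $\bar z_i$ is positive. Define
$$X_i=R_i\Big(\frac{z_i}{\bar z_i}-1\Big)=\frac{\rho_i}{\bar z_i}-R_i,\qquad e_i=\|X_i\|_{2p},\qquad e_0=0.$$
By positive homogeneity and Proposition 1(ii),
$$X_i=R_{i-1}\Big(\frac{F_i(z_{i-1})}{F_i(\bar z_{i-1})}-1\Big)+b_i+\xi_i.$$
Here $b_i$ is determined by the past, $|b_i|\le CA_id_i/n$, and $\xi_i$ is centered with scale $CA_i\sqrt{d_i/n}$, where
$$A_i=R_{i-1}(1+z_{i-1}/\bar z_i)\le C(R_{i-1}+|X_{i-1}|).$$
By (7), the first term in $X_i$ has absolute value at most $|X_{i-1}|$. Lemma 1 therefore gives
$$e_i^2\le\Big(e_{i-1}+\frac{Cd_i}n(1+e_{i-1})\Big)^2+\frac{Cpd_i}n(1+e_{i-1})^2,$$
and hence
$$1+e_i^2\le(1+Cpd_i/n)(1+e_{i-1}^2).\tag{11}$$
Thus $e_N\le C\varepsilon$. By (7) again,
$$\sin\bar\theta\ \|R(\theta-\bar\theta)\|_{2p}\le2\bar z_Ne_N.\tag{12}$$
If $\bar z_N\le3/2$, then $\bar z_N/\sin\bar\theta=\tan(\bar\theta/2)\le C\bar\theta$, and the theorem follows.

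Suppose that $\bar z_N>3/2$. The sequence $\bar z_i$ is nonincreasing, and a ReLU layer brings it to at most $1$. So, apart from the trivial case $N=0$, the vector $q$ is a state of a ResNet. Each residual block has lowered $\bar z$ by at least $a_i/2$, which gives
$$\sum_{2\le i\le N}d_i\le2(2-\bar z_N).$$
The first block is linear. Applying Proposition 1(ii) to the pair $(x,-x')$ gives $\|R_1(z_1-\bar z_1)\|_{2p}\le C(2-\bar z_0)\sqrt{p/n}$. Starting (11) from $e_1$, we obtain
$$e_N^2\le C(2-\bar z_N)p/n\le C\varepsilon^2\sin^2\bar\theta.$$
If $\bar\theta<\pi$, then (12) finishes the proof. If $\bar\theta=\pi$, then $X_N=0$, so $R(\theta-\bar\theta)=0$. ∎

Since $|\theta-\bar\theta|\le R|\theta-\bar\theta|+\pi|R-1|$, we also have
$$\|\theta-\bar\theta\|_{2p}\le C\varepsilon.\tag{13}$$

### Tangent matrices

Fix a layer $\mathbf k=(l,h)$ with $l\le M$, input $q$ and matrix $W$. Let $Z=I$ if the layer is linear, and $Z=\sqrt2\operatorname{diag}(1\{Wq>0\})$ otherwise.

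Let $\Psi_1,\dots,\Psi_N$ be the remaining layers of block $l$, each regarded as a block with $a=1$, followed by $\Phi_{l+1},\dots,\Phi_M$. Their total cost is at most $CD$. Let $J_i$ be the Jacobian of $\Psi_i$ at the vector it receives in the forward pass. Define
$$U_0=|q|Z/\sqrt n,\qquad U_i=J_iU_{i-1}.$$
If block $l$ is dense, pad $U_0$ with zero rows for the copied coordinates. Let $\theta_{\mathbf k}$ be the angle between $q$ and $q'$. The chain rule gives
$$\mathcal G_{\mathbf k}(x,x')=a_l\cos\theta_{\mathbf k}\,\langle U_N^\top w,U_N'^\top w\rangle.\tag{14}$$
The readout contributes $\langle s^M,s'^M\rangle$.

### Proof of Theorem 2

On the diagonal, (14) reads $\mathcal G_{\mathbf k}=a_l\mathbb E_g\langle w,U_Ng\rangle^2$ for an independent standard Gaussian vector $g$. By Lemma 2, layers and blocks preserve mean squared norms, so $\mathbb E\mathcal G_{\mathbf k}=a_l$.

For two vectors $u,v$, put
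$$P=|u|^2|v|^2+2\langle u,v\rangle^2,\qquad Q=|u|^2|v|^2-\langle u,v\rangle^2 .$$
Then $|u|^2|v|^2=(P+2Q)/3$ and $\mathbb E_w\langle w,u\rangle^2\langle w,v\rangle^2=P$. We follow $P$ and $Q$ by four rules, each conditional on the past. They also apply when one of the vectors is the forward vector, because $\Phi(s)=Js$.

*A layer.* For an even polynomial in a Gaussian row, restriction to a half-space through the origin halves the mean. Separate equal and distinct rows. Each of $|u|^2|v|^2$ and $\langle u,v\rangle^2$ becomes, in mean, $1-1/n$ times itself plus $P/n$ for a linear layer, or plus $2P/n$ for a ReLU layer. So $P$ is multiplied by the factor of the layer, and $Q$ by $1-1/n$.

*A block.* Let $\Sigma$ be the Gram matrix of $u,v$. Let $\Sigma_B$ be that of their images under the Jacobian $J_B$ of the branch. The new Gram matrix is
$$\Sigma+a(\Sigma_B-\Sigma)+\sqrt{a(1-a)}\,\Sigma_\times.$$
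The cross term $\Sigma_\times$ occurs only in a residual block. It is odd in the last matrix of the branch, while $\Sigma_B$ is even in that matrix and has mean $\Sigma$. Both $P$ and $Q$ are quadratic forms in the Gram matrix. The identity
$$\mathbb E\langle u_1,J_Bu_2\rangle\langle u_3,J_Bu_4\rangle=\langle u_1,u_3\rangle\langle u_2,u_4\rangle/n$$
gives $\mathbb EP(\Sigma_\times)=4P/n$ and $\mathbb EQ(\Sigma_\times)=-2Q/n$. So block $i$ multiplies $P$ by $\lambda_i$ and $Q$ by $\mu_i$.

*Inserting a tangent.* Regard $g$ as an extra column of $W$. Then $U_0g$ is the image, under the Jacobian of the layer, of a vector of length $|q|$ in a new orthogonal coordinate. Replacing $q$ by this vector in a pair $(u,q)$ changes both $P$ and $Q$ to $(P+2Q)/3$.

*Leaving the block of insertion.* Suppose that $u$ enters a block whose input is $s$, and that the second vector is inserted in its branch. Let $P_B,Q_B$ be the values at the end of the branch. By the same parity argument and covariance identity, the output satisfies
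$$\mathbb EP=(1-a)(1+2\iota)|u|^2|s|^2+a\mathbb EP_B,\qquad\mathbb EQ=(1-a)(1-\iota)|u|^2|s|^2+a\mathbb EQ_B.$$

We now derive (3). The pair $(s,s)$ has $P=3|s|^4$ and $Q=0$, so $\mathbb E|s^{l-1}|^4=\prod_{i<l}\lambda_i$. Divide by this factor in what follows.

If $l=l'$, insertions at $h$ and $h'$, with independent Gaussian vectors, give $\mathbb EP=\frac13\Lambda_l+\frac23\Lambda_l^{[h,h')}$ at the end of the block.

If $l<l'$, the first tangent and the state leave block $l$ with $\mathbb EP=\gamma_l$ and $\mathbb EQ=\sigma_l^{[h,m_l]}$. The intermediate blocks multiply these by $\lambda_i$ and $\mu_i$. Block $l'$ turns incoming values $P,Q$ into the mean value $\frac13\gamma_{l'}P+\frac23\gamma_{l'}^{[1,h')}Q$ of $P$ for the two tangents.

In both cases the later blocks multiply $P$ by $\lambda_i$, which proves (3). If $\mathbf k'$ is the readout, the required quantity is $\mathbb E|u|^2|s^M|^2=\mathbb E(P+2Q)/3$, which agrees with (3). If both indices are the readout, it is $\mathbb E|s^M|^4$.

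We turn to (4). For a residual block, $\gamma_l-\lambda_l=(1-a_l)[(2-4a_l)/n+a_l(\Lambda_l-1)]\ge0$. Together with the definitions, this shows that every block satisfies
$$0\le\mu_l\le1\le\lambda_l\le\gamma_l\le\Lambda_l,\qquad0\le\sigma_l^I\le\gamma_l^I\le\gamma_l,\qquad1+\frac{2d_l}n\le\lambda_l\le1+\frac{Cd_l}n.$$
These give the first pair of bounds in (4). Since $1+2t\ge e^t$ on $[0,1]$, they also give $\frac13e^{D/n}\le\eta\le e^{CD/n}$.

Next we show that $\eta\ge1+D/(2n)$. For $y\ge1\ge\tilde y\ge0$, call $(y-1)-2(1-\tilde y)$ the *excess* of the pair $(y,\tilde y)$. Then $\frac13y+\frac23\tilde y$ is $1$ plus a third of the excess. The excess of a coordinatewise product of pairs is at least the sum of their excesses.

The pair formed by the factor of a layer and $1-1/n$ has excess $3/n$ for a ReLU layer and $0$ for a linear one. So $(\Lambda_i,(1-1/n)^{m_i})$ has excess $E_i\ge3r_i/n$. The pairs $(\lambda_i,\mu_i)$ and $(\gamma_i,\sigma_i^{[1,m_i]})$ have excess $a_i^2E_i$ and $a_iE_i$. Also, $\sigma_i^I$ and $\gamma_i^I$ are at least $\sigma_i^{[1,m_i]}$.

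It follows that the second case in (3) is at least $1+\sum_{l\le i\le l'}r_ia_i^2/n$, where $r_{M+1}=0$. For $l\le M$, the first case is at least the factor of layer $h'$, and hence at least $1+2/n$.

For DenseNets and vanilla networks, every ratio (3) is therefore at least $1+\sum_ir_ia_i^2/n\ge1+D/(2n)$.

For ResNets, (3) is at least $1+\frac2n\sum d_i$, where the sum is over those $i\le M$ for which $l,l'$ are both below $i$, both equal to $i$, or both above $i$. For fixed $i$, the weight of these pairs is a sum of squares of three numbers that add up to $1$. It is thus at least $1/3$, and $\eta\ge1+2D/(3n)$.

Finally, $1+t/2\ge e^{t/3}$ for $0\le t\le2$, and $e^t/3\ge e^{t/3}$ for $t\ge2$. Taking $t=D/n$ completes the proof of (4). ∎

### Proof of Theorem 3(a)

The readout term is $R\cos\theta$, evaluated at $s^M$. It is covered by Theorem 1 and (13). Fix any other layer $\mathbf k$, and use the notation of (14).

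*Step 1: bounds for the tangents.* Let $V$ be one of the $U_i$, or its image at the input of a layer inside $\Psi_{i+1}$. For an independent standard Gaussian $g$, we have $|U_0g|^2=|q|^2\frac1n\sum_jZ_{jj}^2g_j^2$. By (6) and Proposition 2,
$$\||U_0g|^2-1\|_{2p}\le C\varepsilon,\qquad\text{and then}\qquad\||Vg|^2-1\|_{2p}\le C\varepsilon.$$
With $g_\pm=(g\pm\tilde g)/\sqrt2$, we have $\langle Vg,V\tilde g\rangle=\frac12(|Vg_+|^2-|Vg_-|^2)$. Jensen's inequality and Lemma 4 now give
$$\||V|^2\|_{2p}\le C,\qquad\|\nu_{2p}(V)\|_{2p}\le C\varepsilon,\qquad\||VV'^\top|\|_{2p}\le C\varepsilon.\tag{15}$$

*Step 2: a recursion for the overlap.* Put $\tau_i=\langle U_i,U_i'\rangle$. Initially, $\tau_0=|q||q'|\operatorname{tr}(ZZ')/n$. By (6) and Theorem 1,
$$\|\tau_0-\chi_{\mathbf k}\|_p\le C\varepsilon.\tag{16}$$

Let $\mathbf j$ be a ReLU layer in one of the $\Psi_i$, with incoming tangents $V,V'$. By Lemma 2, its outgoing overlap is $\chi_{\mathbf j}\langle V,V'\rangle+b_{\mathbf j}+\xi_{\mathbf j}$. Here $\xi_{\mathbf j}$ is centered with scale $C|V||V'|/\sqrt n$, and
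$$\pi b_{\mathbf j}=(\bar\theta_{\mathbf j}-\theta_{\mathbf j})\langle V,V'\rangle+\sin\theta_{\mathbf j}\,\langle H,VV'^\top\rangle.$$
Since $\sin\theta_{\mathbf j}\le\bar\theta_{\mathbf j}+|\theta_{\mathbf j}-\bar\theta_{\mathbf j}|$,
$$|b_{\mathbf j}|\le|\theta_{\mathbf j}-\bar\theta_{\mathbf j}|\,|V||V'|+\bar\theta_{\mathbf j}|VV'^\top|.\tag{17}$$

Let $\Psi_i$ have parameter $a$. Then $\tau_i$ equals $(1-a)\tau_{i-1}$, plus $a$ times the overlap after the ReLU layers of the branch, plus a centered term from its linear layer if it has one. Lemma 2(c) gives the scale of the last term.

Write $\chi(\Psi_i)$ for the factor $\chi$ of this block, and put $\Gamma_i=\prod_{i'>i}\chi(\Psi_{i'})$. Unrolling the recursion gives
$$\tau_N=\Gamma_0\tau_0+\sum_{\mathbf j}\omega_{\mathbf j}b_{\mathbf j}+\mathcal M,\qquad\omega_{\mathbf j}=a\,\Gamma_i\prod_{\mathbf j'\text{ after }\mathbf j\text{ in }\Psi_i}\chi_{\mathbf j'}\quad(\mathbf j\text{ in }\Psi_i).\tag{18}$$
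All coefficients are deterministic and lie in $[0,1]$. The term $\mathcal M$ is a martingale with one increment per layer. In a block of cost $d$, each increment has a scale whose $L^p$ norm is at most $C\sqrt{d/n}$, by (15) and $a\le\sqrt d$. Lemma 1 gives
$$\|\mathcal M\|_p\le C\varepsilon.\tag{19}$$

Within $\Psi_i$, the sum of $\omega_{\mathbf j}(1-\chi_{\mathbf j})$ telescopes to $\Gamma_i(1-\chi(\Psi_i))=\Gamma_i-\Gamma_{i-1}$. Summing over $i$ gives a bound that does not depend on depth:
$$\sum_{\mathbf j}\omega_{\mathbf j}\bar\theta_{\mathbf j}\le\pi.\tag{20}$$

*Step 3: the drift.* Let $\mathcal E$ be the event that all states $s^i$ and $s'^i$ have squared norm at least $1/2$. By Proposition 2 and Doob's maximal inequality,
$$\mathbb P(\mathcal E^c)^{1/(2p)}\le C\varepsilon.\tag{21}$$

Let $R_{\mathbf j}$ be the product of the norms of the two inputs of layer $\mathbf j$. On $\{R_{\mathbf j}\ge1/4\}$ we use the $L^{2p}$ form of Theorem 1. On $\mathcal E$, the event $R_{\mathbf j}<1/4$ can occur only inside a residual branch. It requires the preceding layers of that branch to halve one of the two squared norms. By Proposition 1(i) with $k=4p$, this has probability at most $(Cp/n)^{2p}$. Hence
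$$\|(\theta_{\mathbf j}-\bar\theta_{\mathbf j})1_{\mathcal E}\|_{2p}\le C\varepsilon\bar\theta_{\mathbf j}+Cp/n,$$
where the last term is needed only for ResNets. For those networks, $\sum_{\mathbf j}\omega_{\mathbf j}\le mD$. By (15), (17), (20) and Hölder's inequality,
$$\Big\|1_{\mathcal E}\sum_{\mathbf j}\omega_{\mathbf j}b_{\mathbf j}\Big\|_p\le C\varepsilon+CpD/n\le C\varepsilon.$$

Together with (16), (18) and (19), this gives $\|(\tau_N-\Gamma_0\chi_{\mathbf k})1_{\mathcal E}\|_p\le C\varepsilon$. On $\mathcal E^c$, use Hölder's inequality, (21) and $\|\tau_N\|_{2p}\le C$. We conclude that
$$\|\tau_N-\Gamma_0\chi_{\mathbf k}\|_p\le C\varepsilon.$$

*Step 4: the output weights.* Apply Lemma 4 conditionally on all weights except $w$. With (15), it gives
$$\|\langle U_N^\top w,U_N'^\top w\rangle-\tau_N\|_p\le C\varepsilon.$$
By (13), $\|\cos\theta_{\mathbf k}-\cos\bar\theta_{\mathbf k}\|_p\le C\varepsilon$. We have $\mathcal K_{\mathbf k}=a_l\cos\bar\theta_{\mathbf k}\,\Gamma_0\chi_{\mathbf k}$, and both $|\cos\theta_{\mathbf k}|$ and $\Gamma_0\chi_{\mathbf k}$ are at most $1$. So (14) gives $\|\mathcal G_{\mathbf k}-\mathcal K_{\mathbf k}\|_p\le Ca_l\varepsilon$. Summing over $\mathbf k$ proves (a). ∎

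### Proof of Theorem 3(b)

Take $x=x'$. Define a law $\mathbb Q$ under which each matrix $W^{\mathbf k}$, given its past, is a standard Gaussian matrix plus a shift $T_{\mathbf k}$ determined by that past. Suppose that $|T_{\mathbf k}|\le t_{\mathbf k}$ for constants with $\sum t_{\mathbf k}^2\le p$.

The density of $\mathbb Q$ is $\exp\sum_{\mathbf k}(\langle T_{\mathbf k},W^{\mathbf k}\rangle-|T_{\mathbf k}|^2/2)$. Successive conditioning shows that its second moment is at most $e^p$. By interpolation between $L^1$ and $L^2$, its $L^{p/(p-1)}$ norm is at most $e$. Hölder's inequality gives
$$\|\mathcal G-\kappa\|_p\ge e^{-1}(\mathbb E_{\mathbb Q}\mathcal G-\kappa).\tag{22}$$

Put $\beta=\sqrt{p/(nD)}\le1$, so that $\beta D=\varepsilon$. A hat denotes normalization to unit length, with $\hat0=0$. In each dense or residual block, with input $s$, we shift one matrix. The shift has squared norm at most $dp/D$, so (22) applies.

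*Dense blocks, and residual blocks with $a>1/2$.* Add $b\hat s$ to every row of the first matrix, where $b=a\beta$. For this layer, $\mathbb E_{\mathbb Q}J^\top J$ has eigenvalue $2\mathbb E\phi(g_1+b)^2$ along $s$, and $2\mathbb P(g_1+b>0)$ on $s^\perp$. Here $g_1$ is a standard Gaussian. Both eigenvalues are at least $1+b/2$. For the whole block, therefore,
$$\mathbb E_{\mathbb Q}J^\top J\succeq(1+a^2\beta/2)I.\tag{23}$$

*Residual blocks with $a\le1/2$.* Add $\sqrt{an}\,\beta\,\hat s\hat q^\top$ to the last matrix, whose input is $q$. Let $A$ be the Jacobian of the stack, so that $As=q$. The Jacobian of the block is $\sqrt{1-a}\,I+a\beta\hat s\hat q^\top A+\sqrt{a/n}\,\tilde WA$, where $\tilde W$ is a fresh standard Gaussian matrix. With $v=\mathbb EA^\top\hat q$, this gives
$$\mathbb E_{\mathbb Q}J^\top J\succeq I+a\beta\sqrt{1-a}\,(\hat sv^\top+v\hat s^\top).$$
The vector $v$ is invariant under orthogonal maps that fix $s$, so $v=(\mathbb E|q|/|s|)\hat s$. Since $\mathbb E|q|^2=|s|^2$ and $\mathbb E|q|^4\le C|s|^4$, Hölder's inequality gives $\mathbb E|q|\ge c|s|$. Hence
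$$\mathbb E_{\mathbb Q}J^\top J\succeq I+ca\beta\,\hat s\hat s^\top.\tag{24}$$
By (23), the bound (24) also holds for residual blocks with $a>1/2$. In addition, every individual layer satisfies $\mathbb E_{\mathbb Q}J^\top J\succeq I$, given its past and a nonzero input.

The readout is not shifted, so $\mathbb E_{\mathbb Q}\mathcal G_{\mathbf k}=a_l\mathbb E_{\mathbb Q}|U_N|^2$ for $l\le M$.

In a DenseNet or vanilla network, each dense block multiplies the mean of $\mathcal G_{\mathbf k}$ by at least $1+a_i^2\beta/2$. It does so through $|q|^2$ if it precedes $\mathbf k$, through $\operatorname{tr}(Z^2)/n$ if it contains $\mathbf k$, and through its Jacobian if it follows $\mathbf k$. This includes the readout term $|s^M|^2$. The dense blocks have total cost at least $D/2$. So $\mathbb E_{\mathbb Q}\mathcal G\ge\kappa(1+\varepsilon/4)$, and (22) proves the claim.

In a ResNet, the same reasoning gives $\mathbb E_{\mathbb Q}\mathcal G_{\mathbf k}\ge a_l\mathbb E_{\mathbb Q}|s^{l-1}|^2$. By (24), this is at least $a_l(1+c\beta\sum_{2\le i<l}a_i)$. Summing over the layers, including the readout, and using $a_i^2\le a_i$,
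$$\mathbb E_{\mathbb Q}\mathcal G-\kappa\ge c\beta\Big(\sum_{2\le i\le M}a_i+\sum_{2\le i<l\le M}a_ia_l\Big)\ge c\beta(D-1)^2.$$
Here $\kappa=2+m(D-1)$. If $D\ge2$, the right side is at least $c\kappa\varepsilon$, and (22) again proves the claim.

For a ResNet with $D<2$, use the original law. We have $\mathbb E[\mathcal G\mid s^1]=1+(\kappa-1)|s^1|^2$, and $\sqrt n\,s^1$ is a standard Gaussian vector in $\mathbb R^n$. For independent such vectors $g,\tilde g$,
$$\||g|^2-n\|_p\ge\tfrac12\||g|^2-|\tilde g|^2\|_p=\|\langle g,\tilde g\rangle\|_p=\|g_1\|_p\,\||\tilde g|\|_p\ge c\sqrt{pn}.$$
Jensen's inequality gives $\|\mathcal G-\kappa\|_p\ge c(\kappa-1)\sqrt{p/n}\ge c\kappa\varepsilon$. ∎

### Proof of Theorem 3(c)

Taking $x=x'$ gives the value $\eta-1$, so the lower bound follows from (4).

If $n\ge8D$, the upper bound is part (a) with $p=2$. If $n<8D$, use $\mathcal G(x,x')^2\le\mathcal G(x,x)\mathcal G(x',x')$ and $|\mathcal K(x,x')|\le\kappa$. The relative mean squared error is then at most $4\eta\le4e^{CD/n}$. Since $D/n>1/8$, this is at most $e^{CD/n}-1$ after increasing $C$. ∎
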